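# Evolving Conjunctions Is as Hard as Learning DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant's model of evolvability asks which functions can be acquired by mutation and selection alone. Feldman (2011) proved that, with Boolean loss, conjunctions cannot be evolved distribution-independently using polynomial resources. His lower bound is $n^{\Omega(\log(1/\epsilon))}$. It leaves room for a quasi-polynomial algorithm, and for a polynomial one when the error $\epsilon$ is constant. We show that either would require a breakthrough on a central problem of PAC learning. Any evolution algorithm for conjunctions yields, with polynomial overhead, a PAC learning algorithm for DNF formulas over all distributions. Evolving conjunctions to error $1/10$ in polynomial time yields agnostic learning of conjunctions, to any constant excess error, in time $n^{O(\log\log n)}$. We deduce that every projection-closed class either consists of functions of a bounded number of variables or is as hard to evolve as DNF is to learn.

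We complement the reductions with an algorithm that evolves conjunctions distribution-independently using resources $2^{\tilde O(n^{1/3})}$. This matches the Klivans–Servedio bound for DNF and improves on the $2^{\tilde O(\sqrt n)}$ bound given by polynomial approximation.

## 1 Introduction

Natural selection works with very little information. It compares how well the variants of a mechanism perform overall, and it never reveals the circumstances in which a variant failed. Valiant [21] formalized this as a restricted form of PAC learning. A mutation algorithm proposes variants of the current hypothesis, and one of them survives on the basis of its agreement with an unknown target function. In the most robust version of the model, one mutation algorithm has to succeed under every distribution on the inputs.

Conjunctions are the standard test of what this restriction costs. They are among the easiest classes to learn from examples, and they were the first class shown to be evolvable over the uniform distribution [21]. We show that evolving them over all distributions is at least as hard as learning DNF, a problem that has been open since the PAC model was introduced [20].

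### 1.1 Prior Work

Feldman [6] proved that evolvability with Boolean loss is equivalent to learning from *correlational statistical queries* (CSQs) [2]. He also showed that decision lists and halfspaces are not evolvable distribution-independently. Feldman and Valiant [10] asked whether conjunctions are, and Feldman [8] showed that they are not. His proof hides the low-degree Fourier coefficients of a conjunction of about $\log(1/\epsilon)$ variables. The resulting bound is quasi-polynomial when $\epsilon=1/\mathrm{poly}(n)$, and only polynomial when $\epsilon$ is constant. The best earlier upper bound we know of is $2^{\tilde O(\sqrt n)}$ queries, which follows from uniform approximation of conjunctions by polynomials. Throughout, $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

Klivans and Servedio [15] learn polynomial-size DNF in time $2^{\tilde O(n^{1/3})}$. Kearns, Schapire and Sellie [14] showed that *agnostic* learning of conjunctions, in which the labels are arbitrary, is at least as hard. Agnostic algorithms with running time $2^{\tilde O(n^{1/3})}$ were found recently [5, 4]. Agnostic learning from CSQs alone has complexity $2^{\Omega(\sqrt n)}$ [11, 5]. Chen et al. [3] related CSQ learning to Massart noise, and used Feldman's construction to prove a superpolynomial statistical query lower bound for that noise model.

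| Model | Upper bound | Hardness |
|---|---|---|
| PAC, statistical queries | polynomial [20, 13] | |
| Evolution, quadratic loss | polynomial [9] | |
| Agnostic PAC | $2^{\tilde O(n^{1/3})}$ [5, 4] | as hard as DNF [14] |
| Evolution, Boolean loss (earlier) | $2^{\tilde O(\sqrt n)}$ | $n^{\Omega(\log n)}$ [8] |
| Evolution, Boolean loss (this work) | $2^{\tilde O(n^{1/3})}$ | as hard as DNF |

Table 1: Distribution-independent learning of conjunctions with $\epsilon=1/\mathrm{poly}(n)$.

### 1.2 Our Results

Our main result (Theorem 3.4) is a reduction. Suppose conjunctions over $3n$ variables can be evolved to error $\Theta(1/s^3)$ with resources $T$. Then $s$-term DNF over $n$ variables is PAC learnable in time $\mathrm{poly}(T,1/\epsilon)$. The same conclusion follows from any statistical query algorithm that learns conjunctions to nearly optimal error under Massart noise of rate $4/9$.

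The reduction of [14] treats one term of the formula as the target and the remaining terms as label noise. That is impossible here, because an evolution algorithm need only succeed when the target is exactly a conjunction. We encode the formula in the *distribution* instead. An identity on triples of examples (Lemma 3.3) reweights the domain so that a conjunction looks like a constant function to any query that does not help to predict the formula. An algorithm that evolves the conjunction must therefore produce a weak hypothesis for the formula.

A second reduction treats constant accuracy (Theorem 3.6). If conjunctions can be evolved to error $1/10$ in quasi-polynomial time, then they are agnostically learnable to any constant excess error in quasi-polynomial time. A polynomial evolution algorithm gives time $n^{O(\log\log n)}$.

The difficulty is not special to conjunctions. Among classes closed under substitution of literals and constants, the evolvable ones are exactly those whose concepts depend on a bounded number of variables. Every other such class is as hard to evolve as DNF is to learn (Theorem 3.7).

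In Section 4 we evolve conjunctions with resources $2^{\tilde O(n^{1/3})}$. The agnostic algorithm of Diakonikolas, Kane and Ren [5] needs statistics of the input distribution, which correlations do not provide. We recover enough of them on regions where the target is constant. We then eliminate wrong literals by testing whether certain matrices are positive semidefinite.

Our hardness results for conjunctions are reductions. We do not prove an unconditional superpolynomial lower bound for constant accuracy, and we do not prove that the reductions can be reversed.

## 2 Preliminaries

The domain is $X=\{0,1\}^n$, and $[k]=\{1,\dots,k\}$. Concepts take values in $\{-1,1\}$, with $1$ meaning true. Queries and hypotheses belong to $\mathcal F_1^\infty$, the set of functions with range in $[-1,1]$. For a distribution $P$ over labeled examples $(x,y)$, the *correlation* of $h$ is $\mathbf E_P[y\,h(x)]$ and its *error* is $(1-\mathbf E_P[y\,h(x)])/2$.

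### 2.1 PAC and Agnostic Learning

A PAC learner for a class $C$ receives examples $(x,f(x))$, where $f\in C$ and $x$ is drawn from an arbitrary distribution $D$. With probability $2/3$ it must output a hypothesis of error at most $\epsilon$. An agnostic learner receives examples from an arbitrary $P$. Its *excess error* is its error minus the least error of a concept in $C$. We use boosting in both models.

**Fact 2.1**

1. [17] *Suppose that, for every $f\in C$ and $D$, a hypothesis of correlation at least $\gamma$ can be found from examples in time $T$. Then $C$ is PAC learnable in time $\mathrm{poly}(T,1/\gamma,1/\epsilon)$.*
2. [12, 7] *Suppose that a hypothesis of correlation at least $\gamma$ can be found in time $T$ for every $P$ on which some concept of $C$ has correlation at least $\delta$. Then $C$ is agnostically learnable to excess error $O(\delta)$ in time $\mathrm{poly}(T,1/\gamma,1/\delta)$.*

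To apply this fact it is enough to generate, with probability $1/\mathrm{poly}(T)$, a function whose correlation is $1/\mathrm{poly}(T)$ in absolute value. One then repeats the procedure and tests the candidates and their negations on fresh examples.

### 2.2 The Statistical Query Learning Model

A statistical query (SQ) algorithm [13] submits functions $\psi(x,y)$ with range in $[-1,1]$ and receives their expectations to within a tolerance $\tau$. A query is *correlational* if $\psi(x,y)=y\,g(x)$, and we identify it with $g$. A CSQ algorithm makes only correlational queries. Algorithms may be randomized. They must succeed with probability $2/3$ for every distribution and every valid way of answering.

An algorithm has *cost* $T$ if its tolerance is $\tau=1/T$ and both its running time and the time to evaluate each query and hypothesis are at most $T$. We always assume $T\ge n/\epsilon$. When we simulate an algorithm on possibly invalid answers, we enforce these bounds by cutting it off. Negating the labels shows that conjunctions and disjunctions have the same cost.

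Examples for $f$ have *Massart noise of rate $\eta$* if $f(x)\,\mathbf E[y\mid x]\ge 1-2\eta$ for all $x$.

### 2.3 Evolvability

An evolution algorithm consists of a class of representations and a randomized mutation procedure. In each generation, mutations of the current representation are sampled and their correlations with the target are estimated from examples. A beneficial mutation survives if there is one, and otherwise a neutral one survives. The process must reach small error from every starting representation. See [21, 8] for the full definition.

The *resources* of the algorithm are the number of generations, the pool and sample sizes, the inverse tolerance and the computation time. A class is *evolvable* if polynomial resources suffice. We always use Boolean loss and require distribution-independence. The only property of the model we need is the following.

**Fact 2.2** [6] *An evolution algorithm with resources $T$ can be simulated by a CSQ algorithm of cost $\mathrm{poly}(T)$. A CSQ algorithm of cost $T$ and error $\epsilon$ can be converted into an evolution algorithm with resources $\mathrm{poly}(T)$ and error $O(\epsilon)$.*

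## 3 Hardness of Distribution-Independent CSQ Learning

Both reductions run a CSQ algorithm as though the label were independent of the point. If the answers were nearly correct for a genuine target, the algorithm would fail. Some query must therefore detect the difference. This is the simulation argument of [2] and [8, Theorem 3.2], which we use as an algorithm.

**Lemma 3.1** *Suppose $C$ is CSQ learnable to error $\epsilon$ with cost $T=1/\tau$. Given unlabeled samples from a distribution $Q$, one can construct in time $\mathrm{poly}(T)$ a random list $\mathcal G\subset\mathcal F_1^\infty$ with the following property. Let $M$ be a real-valued function such that, for some $f\in C$, either $fM\ge0$ everywhere or $fM\le 0$ everywhere. Let $\|M\|_1=\mathbf E_Q|M|>0$, and let $c$ be a number with $|c|\le(1-3\epsilon)\|M\|_1$. Then with probability at least $1/2$, some $g\in\mathcal G$ satisfies*
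$$|\mathbf E_Q[g\,(M-c)]|\ \ge\ \tau\|M\|_1/2 .$$

**Proof:** For each multiple $\lambda$ of $\tau/4$ in $[-1,1]$, run the learner and answer every query $g$ by $\lambda$ times an empirical estimate of $\mathbf E_Q[g]$. Use enough samples that, with probability $5/6$, all estimates are accurate to within $\tau/4$. Let $\mathcal G$ contain all the queries and hypotheses from these runs.

By negating $M$ and $c$ if necessary, assume $fM\ge0$. Define the distribution $D(x)=|M(x)|Q(x)/\|M\|_1$. Then $\mathbf E_D[fg]=\mathbf E_Q[gM]/\|M\|_1$ for all $g$.

Consider a run with $|\lambda-c/\|M\|_1|\le\tau/4$. Compare it with the run in which each answer that is invalid for $(f,D)$ is replaced by the exact value. The latter succeeds with probability $2/3$, and the two runs coincide until the first invalid answer. Hence with probability at least $2/3-1/6$, all estimates are accurate and one of the following holds.

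- The answer to some query $g$ is invalid. That answer is within $\tau/2$ of $c\,\mathbf E_Q[g]/\|M\|_1$, so $g$ satisfies the claim.
- The output $h$ has error at most $\epsilon$. Then $\mathbf E_Q[h(M-c)]\ge(1-2\epsilon)\|M\|_1-|c|\ge\epsilon\|M\|_1\ge\tau\|M\|_1$. ∎

We will apply Lemma 3.1 to tuples of points. The next lemma turns a function of a tuple into a hypothesis on one point.

**Lemma 3.2** *Let $(x^1,y^1),\dots,(x^k,y^k)$ be independent examples from $P$, let $u\in[k]$, and let $g(x^1,\dots,x^k)\in[-1,1]$. Let $W$ and $R$ be functions of the examples other than the $u$-th, with $|W|\le R$ and $\mathbf E[R]=1$. Suppose $|\mathbf E[g\,y^uW]|\ge\beta$. Draw the other examples from the distribution with density $R$ relative to $P^{k-1}$, and substitute their points into $g$. With probability at least $\beta/2$, the resulting function of $x^u$ has correlation at least $\beta/2$ in absolute value.*

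**Proof:** Let $\Gamma\in[0,1]$ be the absolute correlation of the resulting function. Averaging over the $u$-th example first gives $\beta\le\mathbf E[|W|\,\Gamma]\le\mathbf E[R\,\Gamma]$. So $\Gamma$ has mean at least $\beta$ under the stated distribution, and the claim follows. ∎

### 3.1 From Conjunctions to DNF

Let $F$ be a DNF formula, and let $t$ be the $\{0,1\}$-valued indicator of one of its terms. Put $H=(1+F)/2$ and $v=H-t$. Thus $v$ indicates the points where the formula is true and the term is false. On triples $(x^1,x^2,x^3)$, write $F_i=F(x^i)$, and similarly $t_i,H_i,v_i$. Define
$$\Lambda\ =\ 3-4\,F_1t_2t_3+4\,v_1F_2H_3+2\,v_1F_3 .\tag{1}$$
Each nonconstant summand is the label of one point times a function of the other two. So $\Lambda$ is indistinguishable from a constant unless $F$ can be predicted. Nevertheless, the sign of $\Lambda$ is given by a single conjunction.

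**Lemma 3.3** *If $t_1t_2t_3=1$ then $\Lambda=-1$. Otherwise $1\le\Lambda\le9$.*

**Proof:** There are three cases for the first point.

- If $t_1=1$, then $F_1=1$ and $v_1=0$, so $\Lambda=3-4t_2t_3$.
- If $F_1=-1$, then $v_1=0$, so $\Lambda=3+4t_2t_3\in\{3,7\}$.
- If $v_1=1$, then $\Lambda=3-4t_2t_3+4F_2H_3+2F_3$. When $F_3=-1$ we have $t_3=H_3=0$ and $\Lambda=1$. When $F_3=1$ and $F_2=-1$ we have $t_2=0$ and $\Lambda=1$. When $F_2=F_3=1$ we have $\Lambda=9-4t_2t_3\in\{5,9\}$. ∎

We can now prove the main theorem.

**Theorem 3.4** *Let $\epsilon_0=1/(400s^3)$. Suppose that conjunctions over $3n$ variables can be learned with cost $T$ by either*

1. *a CSQ algorithm, to error $\epsilon_0$, or*
2. *an SQ algorithm, to excess error $\epsilon_0$, under Massart noise of rate $4/9$.*

*Then $s$-term DNF over $n$ variables is PAC learnable in time $\mathrm{poly}(T,1/\epsilon)$.*

**Proof:** Fix a formula $F$ and a distribution $D$, and let $\tau=1/T\le\epsilon_0$. By Fact 2.1 it suffices to find a weak hypothesis. If $|\mathbf E_D[F]|>\tau$, a constant function is one. Otherwise $\Pr_D[F=1]\ge1/3$, so some term $t$ has $\mathbf E_D[t]\ge1/(3s)$.

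Define $\Lambda$ from this term, and take expectations over $Q=D^3$. Equation (1) and independence give $\mathbf E[\Lambda]\ge3-10\tau$. By Lemma 3.3,
$$\|\Lambda\|_1=\mathbf E[\Lambda]+2\,\mathbf E_D[t]^3\ \ge\ 3-10\epsilon_0+\frac{2}{27s^3}\ \ge\ 3+19\epsilon_0.\tag{2}$$
In both cases we construct, in time $\mathrm{poly}(T)$, a list that with probability at least $1/2$ contains a function $g\in\mathcal F_1^\infty$ with
$$|\mathbf E[g\,(\Lambda-3)]|\ \ge\ \tau.\tag{3}$$
Let $f=2t_1t_2t_3-1$. This is a conjunction over $3n$ variables, and $f\Lambda\le-1$ everywhere.

In the first case, apply Lemma 3.1 with $M=\Lambda$ and $c=3$. Its hypothesis holds because $(1-3\epsilon_0)(3+19\epsilon_0)\ge3$.

In the second case, label triples from $Q$ so that $\mathbf E[y\mid x]=-\Lambda(x)/9$. By Lemma 3.3 these are examples for $f$ with Massart noise of rate $4/9$. Run the learner, but answer its queries as if $\mathbf E[y\mid x]=-1/3$. Unlabeled samples give all these answers to within $\tau/2$ with probability $5/6$. Write each query as $g_0(x)+y\,g(x)$, and list the functions $g$ together with the output $h$.

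As in Lemma 3.1, with probability at least $1/2$ the estimates are accurate and either some answer is invalid or $h$ has excess error at most $\epsilon_0$. An invalid answer gives $|\mathbf E[g(\Lambda-3)]|/9>\tau/2$. An accurate $h$ satisfies $-\mathbf E[h\Lambda]/9\ge\|\Lambda\|_1/9-2\epsilon_0$, and so by (2),
$$-\mathbf E[h(\Lambda-3)]\ \ge\ \|\Lambda\|_1-18\epsilon_0-3\ \ge\ \epsilon_0\ \ge\ \tau .$$
This proves (3).

The absolute values of the three nonconstant coefficients in (1) sum to $10$. Hence (3) gives an index $u\in[3]$ and a function $W$ of the other two points, with $|W|\le1$, such that $|\mathbf E[gF_uW]|\ge\tau/10$.

The weak learner picks a random function from the list and a random $u\in[3]$, and fixes the other two arguments to independent samples from $D$. By Lemma 3.2 with $R=1$, the result has absolute correlation at least $\tau/20$ with $F$, with probability $1/\mathrm{poly}(T)$. ∎

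**Remark 3.5** *The candidates in this proof are generated without labels. By Bessel's inequality, one candidate has absolute correlation $\tau/20$ with at most $400/\tau^2$ members of an orthonormal family. So if $d$ formulas with $s$ terms are pairwise uncorrelated under some distribution, then $T\ge d^{\Omega(1)}$ unconditionally. Parities of $\log s$ variables recover the lower bound of [8], up to the constant in the exponent.*

### 3.2 Constant Accuracy Implies Agnostic Learning

The conjunction in Theorem 3.4 is rarely true, so that reduction needs high accuracy. For constant accuracy we use many copies of the domain. The target will be false on a negligible fraction of tuples, but these tuples will carry a constant fraction of the weight.

**Theorem 3.6** *Let $\kappa\ge1$ be a constant. Suppose conjunctions over $N$ variables are CSQ learnable to error $1/10$ with cost $T(N)=2^{O((\log N)^\kappa)}$. Then, for $\delta\in(0,1/2]$, conjunctions over $n\ge4$ variables are agnostically learnable to excess error $O(\delta)$ in time*
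$$2^{O\left((m\log(n/\delta))^\kappa\right)},\qquad\text{where } m=O\!\left(\delta^{-2}\log\frac{\log n}{\delta}\right).$$
*In particular, for $\kappa=1$ and constant $\delta$ the time is $n^{O(\log\log n)}$.*

**Proof:** For an odd integer $m$, set
$$L=\frac{e^{\delta^2m/18}}{40},\qquad N=\lceil(7n/\delta)^m\rceil,\qquad \tau=\frac1{T(N)},\qquad \beta=\frac1{100mN}.$$
We have $\ln\ln(100/\tau)=O(\log(m\log(n/\delta)))$. We can therefore choose $m$ of the stated order so that $L\ge\ln(100/\tau)$.

Suppose some conjunction has correlation at least $\delta$ on $P$. By Fact 2.1 it suffices to find a hypothesis of correlation $1/\mathrm{poly}(T(N))$. If $|\mathbf E[y]|>\beta$, a constant function is one, so assume $|\mathbf E[y]|\le\beta$.

Write the conjunction as $1-2A$, where $A$ is a $\{0,1\}$-valued disjunction. Then $|\mathbf E[yA]|\ge(\delta-\beta)/2\ge\delta/3$. The learner can try both signs of the labels, so assume $\mathbf E[yA]\ge\delta/3$. It follows that $p=\mathbf E[A]\ge\delta/3$ and $\mathbf E[y\mid A=1]\ge\delta/3$.

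*Blocks.* A block consists of $m$ independent examples. Define
$$G=\prod_{j\in[m]}A(x^j),\qquad d=1-G,\qquad Z=1-\mathrm{Maj}(y^1,\dots,y^m)\in\{0,2\},\qquad a=Zd .$$
Conditioned on $G=1$ the labels are independent, so Hoeffding's inequality gives
$$\mathbf E[ZG]\le2p^me^{-\delta^2m/18}.\tag{4}$$
Majority has mean zero on uniform bits. Its martingale decomposition with respect to uniform bits is a pointwise identity
$$Z-1=\sum_{j\in[m]}y^j\,w_j(y^1,\dots,y^{j-1}),\qquad |w_j|\le1 .\tag{5}$$
Under $P$ this implies $|\mathbf E[Z]-1|\le m\beta$.

Take $q$ independent blocks, where $q$ is a power of two with $L\le qp^m\le2L$. The learner tries all powers of two up to $2L(3/\delta)^m$. We index the block variables by $i\in[q]$ and abbreviate products, so that $d_{<l}=\prod_{i<l}d_i$, $Z_{>l}=\prod_{i>l}Z_i$, and so on.

Encode the points of each block by the $(2n)^m$ products of one literal from each point. This encoding is one-to-one. In it, $G_1\vee\dots\vee G_q$ is a disjunction over $q(2n)^m\le N$ variables. We pad with dummy variables and take this disjunction as the target.

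*The weight function.* Define
$$\widetilde M=-\prod_ia_i+\sum_{l\in[q]}d_{<l}G_l\,\Big[a_{>l}+Z_l\,(Z_{>l}-a_{>l})+2-Z_l\Big].$$
If the target is false, only the first summand remains, and $\widetilde M\le0$. If the target is true, the first summand vanishes and every bracket is nonnegative, so $\widetilde M\ge0$. Let $M$ be the expectation of $\widetilde M$ over the labels, given the points. It has the same sign property.

Telescoping gives
$$\prod_ia_i-\prod_id_i=\sum_ld_{<l}\,(Z_l-1)(1-G_l)\,a_{>l}.$$
The bracket in $\widetilde M$ equals $(1-Z_l)a_{>l}+Z_l(Z_{>l}-1)+2$. Also $\sum_ld_{<l}G_l=1-\prod_id_i$ and $Z_{>l}-1=\sum_{k>l}(Z_k-1)Z_{>k}$. Substituting these four identities yields
$$\widetilde M-2=-3\prod_id_i+\sum_{k\in[q]}(Z_k-1)\,W_k,\qquad W_k=Z_{>k}\sum_{l<k}d_{<l}G_lZ_l-d_{<k}\,a_{>k}.\tag{6}$$
The function $W_k$ does not depend on block $k$. Exactly one of the indicators $d_{<k}$ and $d_{<l}G_l$, for $l<k$, equals $1$. Hence $|W_k|\le2Z_{>k}$.

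*Its norm.* Since $qm\beta\le1/100$, we have $\mathbf E[Z_{>k}]\le(1+m\beta)^q\le2$. Also $\mathbf E[\prod_id_i]=(1-p^m)^q\le e^{-L}\le\tau/100$. So (6) gives
$$\mathbf E[M]\ge2-0.03-4qm\beta\ge1.93 .$$
By (4), $\mathbf E[a]\ge1-m\beta-2p^me^{-\delta^2m/18}$. Bernoulli's inequality then gives
$$\mathbf E\Big[\prod_ia_i\Big]\ \ge\ 1-qm\beta-4Le^{-\delta^2m/18}\ \ge\ 0.89 .$$
Therefore $\|M\|_1=\mathbf E[M]+2\,\mathbf E[\prod_ia_i]\ge3$.

*The weak hypothesis.* Lemma 3.1 applies with $\epsilon=1/10$ and $c=2$. With probability at least $1/2$ its list contains a function $g$ with $|\mathbf E[g(\widetilde M-2)]|\ge3\tau/2$. The first summand in (6) contributes at most $3\tau/100$. Expanding the others by (5), we find a block $k$ and a position $j$, with label $y^{k,j}$, such that
$$\big|\mathbf E[g\,y^{k,j}\,w_jW_k]\big|\ \ge\ \tau/(qm).$$
Apply Lemma 3.2 with $W=w_jW_k/4$ and $R=Z_{>k}/\mathbf E[Z_{>k}]$. To sample with density $R$, draw each block after the $k$-th conditioned on its majority label being $-1$. This event has probability $\mathbf E[Z]/2\ge0.49$, so rejection sampling is efficient. A random choice of $g$, $k$ and $j$ now gives, with probability $1/\mathrm{poly}(T(N))$, a function of absolute correlation at least $\tau/(8qm)$. ∎

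### 3.3 A Dichotomy for Projection-Closed Classes

A class $C=\bigcup_nC_n$ is *projection-closed* if $f(u_1,\dots,u_k)\in C_n$ whenever $f\in C_k$ and each $u_i$ is a constant or a literal over $n$ variables. Conjunctions, parities together with their negations, decision lists and halfspaces are examples.

**Theorem 3.7** *For a projection-closed class $C$, exactly one of the following holds.*

1. *There is a constant $k$ such that every concept depends on at most $k$ variables, and $C$ is evolvable.*
2. *$C$ is not evolvable, and every CSQ algorithm for $C$ with cost $T(n,\epsilon)$ yields a PAC algorithm for $s$-term DNF with running time $\mathrm{poly}\big(T(3n,1/(400s^3)),1/\epsilon\big)$.*

**Proof:** If the number of relevant variables is bounded, there are polynomially many candidate functions. Querying all of them and choosing the best is a CSQ algorithm, so Fact 2.2 gives the first case.

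Otherwise $C$ contains functions of arbitrarily large sensitivity, because a function with $r$ relevant variables has sensitivity $\Omega(\log r)$ [19]. By fixing and negating variables we obtain functions $f\in C$ of arbitrarily many variables with $f(e_i)\ne f(0)$ for every unit vector $e_i$.

Fix $k$, and color each set of at most $k$ variables by the value of $f$ on its indicator vector. Ramsey's theorem, applied once for each size, gives $k$ variables on whose subsets the color depends only on the size. Set the other variables to zero. Thus, for every $k$, the class contains a nonconstant symmetric function $F_k$ of $k$ variables. Consider the maximal runs of equal values in the sequence of values of $F_k$ at weights $0,\dots,k$.

Suppose these runs have unbounded length as $k$ varies. A run of length $\ell$ is adjacent to a weight with the opposite value. Fixing all but $\ell$ variables appropriately therefore leaves a conjunction or a disjunction of $\ell$ literals. So $C$ contains all conjunctions or all disjunctions. The second case now follows from Theorem 3.4 and the non-evolvability of conjunctions [8, Corollary 3.7].

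Suppose instead that the runs have bounded length. Then $F_k$ changes sign $d=\Omega(k)$ times, so it is not the sign of a polynomial of degree less than $d$ [16]. By linear programming duality, some distribution $\rho$ satisfies $\mathbf E_\rho[F_k\chi_I]=0$ for every parity $\chi_I$ with $|I|<d$.

We finish with the pattern matrix argument of Sherstov [18]. Arrange $2k$ variables in pairs. Let $V$ select a uniformly random variable from each pair, and let $z\in\{0,1\}^k$ be uniform. The target is $f(x)=F_k(x_V\oplus z)$. Under $D$, the string $x_V\oplus z$ has distribution $\rho$, and the other bits are independent and uniform. For $g\in\mathcal F_1^\infty$,
$$\mathbf E_D[fg]=\sum_{I\subseteq[k],\ |I|\ge d}\hat g(V(I))\,\chi_I(z)\,\mathbf E_\rho[F_k\chi_I],$$
where $V(I)$ is the set of variables selected from the pairs in $I$. A fixed set equals $V(I)$ with probability at most $2^{-|I|}$, and for at most one $I$. By Parseval's identity, the mean of $\mathbf E_D[fg]^2$ over $V$ and $z$ is at most $2^{-d}$.

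Run a learner of error at most $1/4$ and cost $T$, answering every query by $0$. With probability at least $2/3$, some query or the output has absolute correlation at least $1/T$ with $f$. Markov's inequality and a union bound give $(T+1)T^22^{-d}\ge2/3$. So the cost on $n$ variables is $2^{\Omega(n)}$. The second case holds because memorizing examples learns any function in time $\mathrm{poly}(2^n,1/\epsilon)$. ∎

## 4 Evolvability of Conjunctions with Resources $2^{\tilde O(n^{1/3})}$

In this section we give an algorithm whose exponent matches that of [15]. After negating the labels and treating each literal as a variable, the target $f$ is the disjunction of a set $S$ of variables out of $N=2n$. For $J\subseteq[N]$, let $\mathrm{NOR}_J(x)=\prod_{j\in J}(1-x_j)$.

A correlational query $g$ estimates $\mu(g)=\mathbf E_D[fg]$. The measure $\mu$ is signed. However, for $i\in S$ its restriction to $\{x_i=1\}$ is nonnegative and agrees with $D$. We use this fact twice: to obtain statistics of $D$, and to test whether $i\in S$.

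The first step builds a small set of features that approximates every $\mathrm{NOR}_J$ under a nonnegative measure. The partition by heavy coordinates is due to Diakonikolas, Kane and Ren [5]. We include a proof because we need approximation in mean square with bounded coefficients.

**Lemma 4.1** *For $\delta\in(0,1/4)$ there is a number $B=N^{O(N^{1/3}\log(1/\delta))}$ and an algorithm with the following properties. It asks for the masses of subsets of $\{0,1\}^N$ with tolerance $\delta/(16N^{1/3})$. Whatever the answers, it runs in time $B$ and outputs a set $\Phi$ of at most $B$ functions with values in $\{0,1\}$. If the answers are valid for a nonnegative measure $\rho$ of total mass at most $1$, then for every $J\subseteq[N]$ there is $V=\sum_{\phi\in\Phi}w_\phi\phi$ with*
$$\sum_\phi|w_\phi|\le B\qquad\text{and}\qquad\int(V-\mathrm{NOR}_J)^2\,d\rho\le2\delta .$$

**Proof:** Let $p=N^{-1/3}$, $r=\lceil4pN\rceil$ and $\ell=\lceil(2/p)\ln(1/\delta)\rceil$.

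There is a polynomial $\pi$ of degree $d=O(\sqrt r\log(1/\delta))$ with $\pi(0)=1$ and $|\pi(k)|\le\delta$ for $k\in[r]$. To obtain it, evaluate the Chebyshev polynomial of degree $\lceil\sqrt r\rceil$ at $(r-k)/(r-1)$. The result is bounded by $1$ on $[r]$ and is at least $2$ at $k=0$. Normalize it at $0$ and raise it to the power $\lceil\log_2(1/\delta)\rceil$. By interpolation on $\{0,\dots,r\}$ we may also assume $d\le r$.

The algorithm builds a tree of regions whose root is the whole domain. Write $\hat\rho(Y)$ for the estimated mass of $Y$. A region $Y$ is a leaf if it has depth $\ell$ or if $\hat\rho(Y)\le\delta/2$. Otherwise define
$$Y_j=Y\cap\{x_j=1\},\qquad H=\{j\in[N]:\hat\rho(Y_j)\ge p\,\hat\rho(Y)\},\qquad Y_0=\Big\{x\in Y:\sum_{j\notin H}x_j\le r\Big\}.$$
The children of $Y$ are the sets $Y\setminus Y_j$ for $j\in H\cup\{0\}$. For each internal node, put into $\Phi$ the products of the indicator of $Y_0$ with all monomials of degree at most $d$. The tree has at most $(N+1)^{\ell+1}$ nodes, which gives the bounds on size and time.

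Now assume the answers are valid. At an internal node $\rho(Y)\ge7\delta/16$, so the tolerance is at most $p\rho(Y)/7$. Hence $\rho(Y_j)\ge p\rho(Y)/2$ for $j\in H$, and $\rho(Y_j)\le2p\rho(Y)$ for $j\in[N]\setminus H$. By Markov's inequality, $\rho(Y_0)\ge\rho(Y)/2$. Every step down the tree therefore removes at least a $p/2$ fraction of the mass, and every leaf has mass at most $\delta$.

Given $J$, follow a path from the root.

- If some $j$ lies in $J\cap H$, remove $Y_j$. On this piece $\mathrm{NOR}_J=0$, and we set $V=0$.
- Otherwise remove $Y_0$. On this piece $\sum_{j\in J}x_j\le r$, and we set $V=\pi(\sum_{j\in J}x_j)$.

Set $V=0$ on the final leaf. The error is at most $\delta$ on the removed pieces and at most $1$ on the leaf. The integral is therefore at most $\delta^2+\delta$.

In $\pi(\sum_{j\in J}x_j)$, the coefficient of a monomial of degree $u\le d$ is the $u$-th finite difference of $\pi$ at $0$. Its absolute value is at most $2^u$. So the coefficients of $V$ have total absolute value at most $\ell(2N+1)^d$. ∎

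**Theorem 4.2** *Conjunctions are CSQ learnable distribution-independently to error $\epsilon$ with cost $n^{O(n^{1/3}\log(n/\epsilon))}$. The algorithm is deterministic and outputs a conjunction.*

**Proof:** Let $\delta=\epsilon/(4N^3)$. For each $i\in[N]$, run the algorithm of Lemma 4.1, answering a request for the mass of $Y$ by an estimate of $\mu(x_i\mathbf 1_Y)$. Call its output $\Phi_i$. Let
$$\Psi=\{1\}\cup\{x_i\phi: i\in[N],\ \phi\in\Phi_i\},\qquad K=1+NB,\qquad\theta=\frac{\epsilon}{2NK^2}.$$
For each $k\in[N]$, consider the symmetric matrix
$$A_k=\big(\mu(x_k\psi\psi')\big)_{\psi,\psi'\in\Psi}.$$
Estimate its entries symmetrically with tolerance $\theta/(4K)$. Since $|\Psi|\le K$, the estimate $\hat A_k$ is within $\theta/4$ of $A_k$ in spectral norm. Keep the variable $k$ if $\hat A_k+(\theta/2)I$ is positive semidefinite. Output the disjunction of the kept variables.

If $k\in S$, then $A_k$ is a Gram matrix with respect to a nonnegative measure, so $k$ is kept. The hypothesis is therefore correct on all positive points. It remains to show that $k$ is discarded whenever
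$$\Pr_D[f=-1,\ x_k=1]>\epsilon/N.\tag{7}$$
A union bound over the kept variables then bounds the error by $\epsilon$.

For $i\in S$, the answers used to build $\Phi_i$ are valid for the restriction of $D$ to $\{x_i=1\}$. Let $V_i$ be the approximation to $\mathrm{NOR}_{S\cap[i-1]}$ given by Lemma 4.1. Splitting according to the first variable of $S$ that equals $1$ gives
$$\mathrm{NOR}_S=1-\sum_{i\in S}x_i\,\mathrm{NOR}_{S\cap[i-1]} .$$
Following an idea of Bazzi [1], we approximate only the second factors and put $U=1-\sum_{i\in S}x_iV_i$. Then $U=1$ exactly on every negative point. By the triangle inequality in $L_2(D)$,
$$\mathbf E_D[(U-\mathrm{NOR}_S)^2]\le2N^2\delta=\frac{\epsilon}{2N}.$$
Since $\mathrm{NOR}_S$ vanishes on positive points, these contribute at most $\epsilon/(2N)$ to $\mu(x_kU^2)$. Under (7), the negative points contribute less than $-\epsilon/N$. Hence $\mu(x_kU^2)<-\epsilon/(2N)$.

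The function $U$ is a combination of members of $\Psi$ whose coefficient vector $w$ has $\|w\|_2\le\|w\|_1\le K$. We have $w^{\top}A_kw=\mu(x_kU^2)$, so $A_k$ has an eigenvalue below $-\theta$. Then $\hat A_k$ has an eigenvalue below $-3\theta/4$, and $k$ is discarded. ∎

Fact 2.2 turns this algorithm into an evolution algorithm. Together with Theorem 3.4, it also shows what a better exponent would imply.

**Corollary 4.3** *Conjunctions can be evolved distribution-independently with Boolean loss using resources $2^{\tilde O(n^{1/3})}$. If they can be evolved using resources $2^{\tilde O(n^{\alpha})}$ for some $\alpha\ge0$, then polynomial-size DNF is PAC learnable in time $2^{\tilde O(n^{\alpha})}$.*
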